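# A $p\log m$ sample size threshold for reduced-rank integrative Cox regression with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subjects the rank-constrained maximum partial likelihood estimator of Molstad and Patra (2023) needs to recover the factors shared by many Cox models. We assume a fixed, correctly specified rank and $p$ independent standard Gaussian predictors. The populations are of finitely many types and have $m$ subjects each, where $p/m\to\infty$ and $p$ is at most polynomial in $m$. Counting parameters suggests that a total sample size much larger than $p$ should suffice. We show that, with a fixed ridge penalty or none, the threshold for consistency of the factor space is instead of order $p\log m$. Without censoring, we obtain the exact constant at every rank. With independent censoring, we bound it on both sides. For one factor, equal signal strengths and no censoring, we also find the limiting angle between the estimated and true factors. They can be asymptotically orthogonal while the number of events per parameter diverges. A ridge parameter of $m/\log m$ restores consistency at every fixed positive multiple of $p\log m$.

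**Keywords:** Cox proportional hazards model, Gaussian comparison, integrative survival analysis, monotone likelihood, phase transition, reduced-rank regression.

## 1 Introduction

Integrative survival analysis is most useful when each population in a study (e.g., each cancer type) has too few patients to be analyzed alone. Molstad and Patra (2023) proposed to combine such populations by assuming that their hazards depend on a few shared linear combinations of the predictors. They proved that the rank-constrained maximum partial likelihood estimator is consistent, asymptotically normal, and at least as efficient as separate fits. Their theory holds the numbers of predictors and populations fixed, so every population is eventually large. In this article, we ask how far consistency extends when every population has fewer subjects than predictors.

Suppose there are $J$ populations with $m$ subjects each, and let $n=mJ$. In the $j$th population, a subject with predictors $\mathbf x\in\mathbb R^p$ has hazard

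$$h_{*(j)}(t\mid\mathbf x)=h_{*(j)0}(t)\exp(\mathbf x^\top\mathbf b_{*(j)}),\qquad \mathbf b_{*(j)}=\mathbf U_*\mathbf v_{(j)},\tag{1}$$

where $\mathbf U_*\in\mathbb R^{p\times r}$ has orthonormal columns. We call its column space $\mathcal U_*$ the factor space, and we call $\mathbf v_{(j)}$ a loading. The matrix $\mathbf B_*=(\mathbf b_{*(1)},\dots,\mathbf b_{*(J)})$ has $r(p+J-r)$ free parameters. For fixed $r$ and $J\le p$, one might therefore expect consistency whenever $n/p\to\infty$.

We show that this fails even for standard Gaussian predictors, identical populations and no censoring. By tilting the factors, one can make the linear predictors reproduce the order of the event times in a constant multiple of $p/m$ populations. Each of these then adds a multiple of $m\log m$ to the partial log-likelihood. The remaining populations together lose only a multiple of $n$. The two effects balance when $n$ is of order $p\log m$.

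We locate this balance under the assumptions of Section 3, which include Gaussian predictors and $p/m\to\infty$. With a fixed positive ridge parameter and no censoring, the threshold is

$$n\lambda=p\log m,$$

where $\lambda$ is an explicit eigenvalue formed from the loadings and the information matrices. In the uncensored rank-one model, two further consequences follow. No fixed signal strength brings this threshold below $(6/\pi^2)p\log m$. Moreover, strengthening the signal in a small fraction of the populations can destroy consistency.

Throughout, $[J]=\{1,\dots,J\}$. For subject $i$ in population $j$, we observe predictors $\mathbf x_{(j)i}$, follow-up time $y_{(j)i}$ and event indicator $\delta_{(j)i}$. The design matrix is $\mathbf X_{(j)}\in\mathbb R^{m\times p}$, and the risk sets are $\mathcal R_{(j)i}=\{k:y_{(j)k}\ge y_{(j)i}\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathbf P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. "With high probability" means with probability tending to one.

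## 2 Methodology

### 2.1 Estimation criterion

As a function of its linear predictors $\boldsymbol\theta\in\mathbb R^m$, the partial log-likelihood of population $j$ is

$$\ell_{(j)}(\boldsymbol\theta)=\sum_{i=1}^m\delta_{(j)i}\Big\{\theta_i-\log\sum_{k\in\mathcal R_{(j)i}}e^{\theta_k}\Big\}.$$

Let $\mathcal C_r$ be the set of $p\times J$ matrices of rank at most $r$. We study the problem

$$\sup_{\mathbf B\in\mathcal C_r}\Big\{\sum_{j=1}^J\ell_{(j)}(\mathbf X_{(j)}\mathbf b_{(j)})-\mu\|\mathbf B\|_F^2\Big\}.\tag{2}$$

This is criterion (3) of Molstad and Patra (2023) with the sparsity constraint inactive, as it is in their asymptotic theory. We return to sparsity in Section 4. In practice, they fix $\mu$ at a small constant.

When $\mu=0$, the supremum need not be attained. We therefore let $\widehat{\mathbf B}\in\mathcal C_r$ be any estimator whose criterion value is within one of the supremum. Let $\widehat{\mathcal U}$ be any $r$-dimensional subspace containing its columns.

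### 2.2 Related methods and analyses

Divergence of Cox estimates under perfect ordering is known as monotone likelihood (Heinze and Schemper, 2001). For one population with Gaussian predictors, Zhang, Zhou and Ye (2022) studied the phase transition for existence of the estimator. Their work follows that of Candès and Sur (2020) on logistic regression. Both problems are convex, and both transitions occur at sample sizes proportional to $p$. In (2), by contrast, perfect ordering in a vanishing fraction of the populations can determine the shared factors. This resembles the degeneracy of likelihoods with free scale parameters (Kiefer and Wolfowitz, 1956).

For least squares with a common design, rank-constrained estimators have prediction error bounded by a multiple of the parameter count (Bunea, She and Wegkamp, 2011). Law et al. (2021) obtained such a bound, up to logarithms, for arbitrary designs. Cai, Chakraborty and Kpotufe (2026) derived minimax rates for shared subspaces in multitask linear regression and classification. At fixed signal strength, their spectral estimators have error of order $(p/n)^{1/2}$. We know of no earlier sample size threshold for (2).

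Our main tool is the comparison inequality of Gordon (1985). We apply it to several independent designs, as do Dhifallah and Lu (2021) and Akhtiamov et al. (2024). Its use for uniform bounds on a loss function follows the approach of Zhou et al. (2022).

## 3 Asymptotic properties

All limits are taken as $m\to\infty$ with $r$ fixed. We make four assumptions.

**(A1)** Subjects are independent, and identically distributed within populations. Predictors are $\mathrm N_p(0,I_p)$ and event times follow (1). Each cumulative baseline hazard is finite on $[0,\infty)$ and tends to infinity. Censoring times, which may be infinite, are independent of the predictors and event times.

**(A2)** Each population has one of $L$ types. Type $l$ specifies a loading $\mathbf v_l\in\mathbb R^r$, a cumulative baseline hazard $H_l$ and a censoring distribution. Neither these nor $L$ depend on $m$. The event probability $q_l=\mathrm E(\delta)$ is positive, the proportion of populations of type $l$ tends to $\nu_l>0$, and the $\mathbf v_l$ span $\mathbb R^r$.

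**(A3)** We have $p/m\to\infty$, $\log p=O(\log m)$ and $n/(p\log m)\to\alpha\in(0,\infty)$.

**(A4)** We have $0\le\mu=o(m)$ and $\min\{1,\log(m/\mu)/(2\log m)\}\to\gamma$.

Assumption (A3) implies $J=o(p)$, so the number of events per parameter diverges for every $\alpha$. In (A4), $\gamma=1$ when $\mu=0$, $\gamma=1/2$ when $\mu$ is a positive constant, and $\gamma=0$ when $\mu=m/\log m$.

Let $\boldsymbol\xi=\mathbf U_*^\top\mathbf x$. For type $l$, let $\boldsymbol\eta_l(t)$ be the mean of $\boldsymbol\xi$ given an event at time $t$. That is, it is the mean of the density proportional to $\exp\{\mathbf v_l^\top\boldsymbol\xi-H_l(t)e^{\mathbf v_l^\top\boldsymbol\xi}-\|\boldsymbol\xi\|^2/2\}$. Writing $\mathbf a^{\otimes2}=\mathbf a\mathbf a^\top$, define

$$\mathbf D_l=\frac{\mathrm E[\delta\{\boldsymbol\xi-\boldsymbol\eta_l(y)\}^{\otimes2}]}{q_l},\qquad \bar{\mathbf D}_l=\frac{\mathrm E[\{\boldsymbol\xi-\boldsymbol\eta_l(y)\}^{\otimes2}]}{q_l},\qquad \boldsymbol\Gamma=\sum_{l=1}^L\nu_lq_l\mathbf v_l^{\otimes2}.$$

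The matrix $\mathbf D_l$ is the Cox information per event for the loading. The relevant constants are

$$\lambda=\min_l\lambda_{\min}(\boldsymbol\Gamma\mathbf D_l),\qquad\bar\lambda=\min_l\lambda_{\min}(\boldsymbol\Gamma\bar{\mathbf D}_l).$$

By Lemma B.1, $0<\lambda\le\bar\lambda<\infty$. Without censoring, $\lambda=\bar\lambda$.

**Theorem 1.** *Assume (A1)–(A4).*

*(i) If $\alpha\lambda>2\gamma$, then $\|\mathbf P_{\widehat{\mathcal U}}-\mathbf P_{\mathcal U_*}\|_F\to0$ in probability.*

*(ii) If $\alpha\bar\lambda<2\gamma$, then there is a $c>0$ such that, with high probability, $\|\mathbf P_{\widehat{\mathcal U}}-\mathbf P_{\mathcal U_*}\|_F\ge c$ and at least $cp/m$ columns of $\widehat{\mathbf B}$ have norm greater than $m^c$. Consequently, $\|\widehat{\mathbf B}-\mathbf B_*\|_F/\|\mathbf B_*\|_F\to\infty$ in probability.*

*In particular, without censoring, the threshold for consistency of $\widehat{\mathcal U}$ is $\alpha=2\gamma/\lambda$.*

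Thus, without censoring, a fixed ridge penalty halves the threshold, whatever its size. Taking $\mu=m/\log m$ gives consistency for every $\alpha>0$. The failure in (ii) is therefore due to the criterion: the data contain enough information to recover the factors.

We can say more when there is one factor. The limiting gain in partial log-likelihood per subject of type $l$ is

$$\Lambda_l(\mathbf b)=\mathrm E\big[\delta\{\mathbf x^\top\mathbf b-\log\mathrm E(e^{\mathbf x'^\top\mathbf b}\mid y'\ge y)\}\big].\tag{3}$$

Primes denote an independent copy, and the inner expectation is over that copy. Suppose that $r=1$, that there is no censoring, and that all loadings are $\pm v$ with $v>0$. Put $\phi(\beta)=\Lambda_l(\beta\mathbf U_*\mathbf v_l/v)$ and $\sigma^2=-\phi''(v)=\mathrm E\{\mathrm{Var}(\xi\mid y)\}$. Transforming time by $H_l$ shows that both depend on the type only through $v$. Define

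$$\alpha_0=\frac{2\gamma\sigma^2}{\phi'(0)^2},\qquad\alpha_1=\frac{2\gamma}{\sigma^2v^2}.$$

**Theorem 2.** *Assume (A1)–(A4) with $\gamma>0$, $r=1$, no censoring and loadings $\pm v$. Then $0<\alpha_0<\alpha_1$, and the angle between $\widehat{\mathcal U}$ and $\mathcal U_*$ converges in probability to*

$$\begin{cases}\pi/2,&\alpha\le\alpha_0,\\ \arctan\sqrt{\phi'(\beta)/\beta},&\alpha_0<\alpha<\alpha_1,\\ 0,&\alpha\ge\alpha_1,\end{cases}$$

*where $\beta$ is the unique solution in $(0,v)$ of $\phi'(\beta)+\sigma^2\beta=(2\gamma\sigma^2/\alpha)^{1/2}$. Moreover,*

$$\sigma^2v^2\le(v^{-2}+6/\pi^2)^{-1},\quad\text{so that}\quad\alpha_1\ge2\gamma(v^{-2}+6/\pi^2).\tag{4}$$

A stronger signal can be harmful. Start from the model of Theorem 2 with any $\alpha>\alpha_1$. Replace the loading by a large number $u$ in a fraction $u^{-2}$ of the populations. Then $\Gamma\le v^2+1$, and (4) applied to the new type gives $\bar\lambda\le(v^2+1)\pi^2/(6u^2)$. For large $u$, Theorem 1(ii) shows that the estimator is no longer consistent.

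The proofs rest on one function $\rho(\mathcal U)$, a squared distance from $\mathcal U_*$ in a metric determined by $\boldsymbol\Gamma$ and $\lambda$. Uniformly over subspaces, overfitting gains at most about $\gamma\rho(\mathcal U)p\log m$, while misalignment costs at least about $n\lambda\rho(\mathcal U)/2$. Without censoring, both bounds are attained to first order along one path leaving $\mathcal U_*$. This is why the threshold is explicit although (2) is nonconvex.

## 4 Discussion

The conclusions persist under moderate sparsity. Suppose $\mathbf B_*$ has at most $s$ nonzero rows, the same constraint is imposed in (2), and $s/p\to s_0\in(0,1]$. Then Theorem 1(i) is unchanged, and Theorem 1(ii) holds when $\alpha\bar\lambda<2\gamma s_0$. Indeed, the upper bound (R1) below covers all of $\mathcal C_r$, and $\mathbf B_*$ remains feasible. The construction in (R3) can be carried out on $s$ predictors containing the support, which multiplies its term $\gamma q_l\kappa$ by $s_0$.

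We do not determine the exact threshold under censoring, and we do not treat $s=o(p)$. Our results concern near-global maximizers of (2), which a local algorithm need not find. They are asymptotic and make no claim about the data analyzed by Molstad and Patra (2023), where the selected model had far fewer predictors than any population had subjects.

## A Proof of Theorems 1 and 2

By rotational invariance, take $\mathbf U_*=(I_r,0)^\top$. Split $\mathbf b$ into its first $r$ coordinates $\mathbf b^\parallel$ and the rest $\mathbf b^\perp$, and split the rows of matrices likewise. Write $\mathbf X_{(j)}=[\boldsymbol\Xi_{(j)},\mathbf G_{(j)}]$. The $\mathbf G_{(j)}$ are independent standard Gaussian matrices. They are independent of the $\sigma$-field $\mathcal F$ generated by all outcomes and all $\boldsymbol\Xi_{(j)}$.

A subscript $(j)$ on a quantity defined for types refers to the type of population $j$. Let $d_{(j)}$ be the number of events in that population. Hoeffding's inequality gives $\max_j|d_{(j)}/m-q_{(j)}|\to0$ in probability. Put $\Delta_{(j)}(\boldsymbol\theta)=\ell_{(j)}(\boldsymbol\theta)-\ell_{(j)}(0)$ and

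$$\mathcal Q(\mathbf B)=\frac1{p\log m}\sum_{j=1}^J\big\{\Delta_{(j)}(\mathbf X_{(j)}\mathbf b_{(j)})-\mu\|\mathbf b_{(j)}\|^2\big\}.$$

Thus $\mathcal Q(\widehat{\mathbf B})\ge\sup_{\mathcal C_r}\mathcal Q-o(1)$.

Let $\mathbf M=\mathrm{BlockDiag}(\lambda\boldsymbol\Gamma^{-1},I_{p-r})$. The definition of $\lambda$ gives

$$\mathrm{BlockDiag}(\mathbf D_l,I_{p-r})\succeq\mathbf M,\qquad l\in[L].\tag{5}$$

For an $r$-dimensional subspace $\mathcal U$, choose a basis $\mathbf U$ with $\mathbf U^\top\mathbf M\mathbf U=I_r$, and define

$$\rho(\mathcal U)=\|\mathbf U^\perp\|_F^2\in[0,r],\qquad\Psi(\mathcal U)=\alpha\sum_l\nu_l\max_{\mathbf b\in\mathcal U}\Lambda_l(\mathbf b).$$

An orthonormal basis $\mathbf U_0$ of $\mathcal U$ satisfies $2\|\mathbf U_0^\perp\|_F^2=\|\mathbf P_{\mathcal U}-\mathbf P_{\mathcal U_*}\|_F^2$. We may take $\mathbf U=\mathbf U_0(\mathbf U_0^\top\mathbf M\mathbf U_0)^{-1/2}$. Hence $\rho(\mathcal U)$ lies between two fixed positive multiples of this squared distance.

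Let $N_c(\mathbf B)$ count the columns of $\mathbf B$ with norm greater than $m^c$. We will prove three results, in which $\epsilon>0$ is arbitrary and fixed.

**(R1)** Fix $c>0$. With high probability, for every $\mathcal U$ and every $\mathbf B$ with columns in $\mathcal U$,

$$\mathcal Q(\mathbf B)\le\Psi(\mathcal U)+\min\{\gamma\rho(\mathcal U),\ cr+mN_c(\mathbf B)/p\}+\epsilon.$$

**(R2)** For every $\mathcal U$, we have $\Psi(\mathcal U)\le\Psi(\mathcal U_*)-\alpha\lambda\rho(\mathcal U)/2$.

**(R3)** With high probability, $\mathcal Q(\mathbf B_*)\ge\Psi(\mathcal U_*)-\epsilon$. Suppose further that $\gamma>0$. Fix a type $l$, a number $\kappa\in(0,1)$ and vectors $\mathbf w,\mathbf z,\mathbf a_1,\dots,\mathbf a_L\in\mathbb R^r$ with $\mathbf z^\top\mathbf w=1$. Set $\tau=q_l\mathbf w^\top\bar{\mathbf D}_l\mathbf w\,\kappa/(1-\kappa)$. Then, with high probability,

$$\sup_{\mathcal C_r}\mathcal Q\ge\alpha\sum_{k=1}^L\nu_k\Big\{\Lambda_k(\mathbf U_*\mathbf a_k)-\frac{q_k\tau}2(\mathbf z^\top\mathbf a_k)^2\Big\}+\gamma q_l\kappa-\epsilon.$$

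### A.1 Proof of Theorem 1

Combining (R1), (R2) and the first statement of (R3) gives $(\alpha\lambda/2-\gamma)\rho(\widehat{\mathcal U})\le3\epsilon$ with high probability. This proves (i).

For (ii), choose $l$ and $\mathbf w$ with $\mathbf w^\top\boldsymbol\Gamma^{-1}\mathbf w=1$ and $\mathbf w^\top\bar{\mathbf D}_l\mathbf w=\bar\lambda$. Apply (R3) with $\mathbf z=\boldsymbol\Gamma^{-1}\mathbf w$ and $\mathbf a_k=\mathbf v_k$. Since $\mathbf z^\top\boldsymbol\Gamma\mathbf z=1$, the resulting lower bound is

$$\Psi(\mathcal U_*)+q_l\kappa\Big\{\gamma-\frac{\alpha\bar\lambda}{2(1-\kappa)}\Big\}-\epsilon.$$

The term in braces is positive for small $\kappa$. Hence there is a $c_0>0$ such that $\mathcal Q(\widehat{\mathbf B})\ge\Psi(\mathcal U_*)+2c_0$ with high probability. By (R1) and (R2),

$$\gamma\rho(\widehat{\mathcal U})\ge c_0,\qquad cr+mN_c(\widehat{\mathbf B})/p\ge c_0.$$

A sufficiently small $c$ gives the first two assertions. The last follows from $\|\widehat{\mathbf B}\|_F^2\ge cpm^{2c-1}$ and $\|\mathbf B_*\|_F^2=O(pm^{-1}\log m)$. ∎

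### A.2 Proof of Theorem 2

Here $\mathbf M=\mathrm{BlockDiag}(\sigma^2,I_{p-1})$. A line at angle $\vartheta$ from $\mathcal U_*$ has $\tan^2\vartheta=\sigma^2\rho/(1-\rho)$. By Lemma B.1, the value of $\Psi+\gamma\rho$ at this line is

$$\Phi(\rho)=\alpha\max_{0\le\beta\le v}\Big\{\phi(\beta)-\frac{\sigma^2\rho\beta^2}{2(1-\rho)}\Big\}+\gamma\rho.$$

At $\rho=1$, only $\beta=0$ is allowed and $\Phi(1)=\gamma$. This function is continuous on $[0,1]$.

Apply (R3) with $w=z=1$, $\kappa=\rho\in(0,1)$ and $a_k=\beta v_k/v$. By continuity, $\sup\mathcal Q\ge\max\Phi-\epsilon$ with high probability. By (R1), $\rho(\widehat{\mathcal U})$ therefore converges in probability to the maximizer of $\Phi$, provided it is unique.

Let $\beta_c=\{2\gamma/(\alpha\sigma^2)\}^{1/2}$. For fixed $\beta$, the unique best choice of $\rho$ is $(1-\beta/\beta_c)_+$. The resulting value is

$$\alpha\{\phi(\beta)+\sigma^2(\beta_c-\beta)_+^2/2\}.$$

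Lemma B.1 gives $\phi'(v)=0$ and $\phi''<-\sigma^2$ on $[0,v)$. Thus $\phi'(0)>\sigma^2v$, so $\alpha_0<\alpha_1$. Also, the last display is strictly concave on $[0,v]$, with derivative $\alpha\{\phi'(\beta)-\sigma^2(\beta_c-\beta)_+\}$. There are three cases.

- If $\alpha\le\alpha_0$, the derivative at zero is nonpositive, so $\beta=0$ and $\rho=1$.
- If $\alpha\ge\alpha_1$, then $\beta_c\le v$, so $\beta=v$ and $\rho=0$.
- Otherwise, the maximizer is interior and solves $\phi'(\beta)=\sigma^2(\beta_c-\beta)$. Then $\tan^2\vartheta=\phi'(\beta)/\beta$.

Finally, $\log H_l(y)=-v_l\xi+\log E$, where $E$ is standard exponential and independent of $\xi$. Since $\mathrm{Var}(\log E)=\pi^2/6$, the best linear predictor of $v\xi$ from $\log H_l(y)$ has mean squared error $(v^{-2}+6/\pi^2)^{-1}$. The conditional mean does at least as well, which gives (4). ∎

### A.3 Proofs of (R1)–(R3)

**Proof of (R1).** By Lemma B.1, we can fix $R$ such that $\Lambda_l(\mathbf b)\le-2$ for all $l$ whenever $\|\mathbf b\|=R$. Discard the columns with $\Delta_{(j)}(\mathbf X_{(j)}\mathbf b_{(j)})<0$, which can only increase $\mathcal Q$.

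Each maximum in $\Psi$ is nonnegative and bounded. Lemma B.4(a) therefore shows that the remaining columns of norm at most $R$ contribute at most $\Psi(\mathcal U)+\epsilon/4$ to $\mathcal Q$. Here we use $\sqrt{np}=o(p\log m)$.

Let $\mathcal J$ index the remaining columns of norm greater than $R$. By concavity, $\Delta_{(j)}$ is still nonnegative after these columns are rescaled to norm $R$. Lemma B.4(a), with tolerance one, gives $0\le-m|\mathcal J|+C(mp|\mathcal J|)^{1/2}$. Hence $m|\mathcal J|=O(p)$.

For $j\in\mathcal J$, put $k_j=\|\mathbf X_{(j)}\mathbf b_{(j)}\|/(\sqrt m\|\mathbf b_{(j)}\|)$. With high probability, the stacked design $\mathbf X$ has norm at most $2\sqrt n$. Then $m\sum_{\mathcal J}k_j^2\le\|\mathbf X\mathbf U_0\|_F^2\le4rn$, and so $m\sum_{\mathcal J}k_j=O(\sqrt{np})$. Lemma B.2(c) gives

$$\Delta_{(j)}(\mathbf X_{(j)}\mathbf b_{(j)})\le d_{(j)}\log(1+\|\mathbf b_{(j)}\|)+m(k_j+6).$$

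Together with Lemma B.2(a), this shows that, up to a total error of $o(p\log m)$, column $j\in\mathcal J$ contributes at most

$$\min\big\{d_{(j)}\log m,\ d_{(j)}\log(1+\|\mathbf b_{(j)}\|)-\mu\|\mathbf b_{(j)}\|^2\big\}\tag{6}$$

to $(p\log m)\mathcal Q$. Columns of norm below $\log^3m$ contribute $O(p\log\log m)$ in total. By Lemma B.5, the other columns satisfy $\sum d_{(j)}\le p\{\rho(\mathcal U)+o_p(1)\}$, uniformly.

For $\mu>0$ and $t\ge0$, we have $1+t\le(1+\sqrt{m/\mu})(1+t\sqrt{\mu/m})$. Therefore

$$d_{(j)}\log(1+t)-\mu t^2\le d_{(j)}\log(1+\sqrt{m/\mu})+m.$$

By (A4), (6) is at most $\{\gamma+o(1)\}d_{(j)}\log m+m$, and this also holds when $\mu=0$. Summing gives the first bound in (R1).

For the second bound, (6) is at most $\{c+o(1)\}d_{(j)}\log m$ when $\|\mathbf b_{(j)}\|\le m^c$. It is at most $m\log m$ otherwise. Sum again and use $\rho\le r$. ∎

**Proof of (R2).** Fix a type $l$, write $\mathbf b_*=\mathbf U_*\mathbf v_l$, and use the coordinates of Lemma B.1. Let $\mathbf b$ maximize $\Lambda_l$ over $\mathcal U$. Stationarity under rescaling gives $b_1\phi_l'(b_1)=q_l\|\mathbf b_{-1}\|^2\ge0$. This forces $b_1\le\|\mathbf v_l\|$, so the curvature bound of Lemma B.1 applies between $b_1$ and $\|\mathbf v_l\|$. With (5), it yields

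$$\Lambda_l(\mathbf b_*)-\Lambda_l(\mathbf b)\ge\frac{q_l}2(\mathbf b-\mathbf b_*)^\top\mathbf M(\mathbf b-\mathbf b_*)\ge\frac{q_l}2\|(I-\mathbf P)\mathbf M^{1/2}\mathbf b_*\|^2,$$

where $\mathbf P=\mathbf M^{1/2}\mathbf U\mathbf U^\top\mathbf M^{1/2}$ is an orthogonal projection of rank $r$. Multiply by $\alpha\nu_l$ and sum over $l$. The result follows because

$$\sum_l\nu_lq_l(\mathbf M^{1/2}\mathbf U_*\mathbf v_l)^{\otimes2}=\lambda\mathbf P_{\mathcal U_*},\qquad\mathrm{tr}\{(I-\mathbf P)\mathbf P_{\mathcal U_*}\}=\mathrm{tr}\{\mathbf P(I-\mathbf P_{\mathcal U_*})\}=\rho(\mathcal U).\qquad∎$$

**Proof of (R3).** The first statement follows from Lemma B.4(b), Markov's inequality and $\mu J=o(n)$.

For the second, change the signs of both $\mathbf w$ and $\mathbf z$ if needed, so that $\mathbf w^\top\mathbf v_l\ge0$. Then $\mathbf w^\top\boldsymbol\eta_l(t)$ is nonincreasing by Lemma B.1. Select the first $N=\lfloor\kappa p/m\rfloor$ populations of type $l$, which is possible because $N=o(J)$.

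Within each selected population, label subjects by increasing follow-up time. Almost surely, no event time is tied with another follow-up time. An event at position $i$ therefore has risk set $\{i,\dots,m\}$. Give subject $i$ the target value

$$t_{(j)i}=\mathbf w^\top\boldsymbol\eta_l(y_{(j)i})-\frac{i}{m\log m}.$$

Stack the selected populations to form $\mathbf t$, $\boldsymbol\Xi$ and $\mathbf G$. Set

$$\mathbf e=\mathbf t-\boldsymbol\Xi\mathbf w,\qquad\boldsymbol\omega=\mathbf G^\top(\mathbf G\mathbf G^\top)^{-1}\mathbf e,$$

so that $\boldsymbol\Xi\mathbf w+\mathbf G\boldsymbol\omega=\mathbf t$. Since $\mathbf G$ is independent of $\mathbf e$, the ratio $\|\mathbf e\|^2/\|\boldsymbol\omega\|^2$ has the $\chi^2_{p-r-Nm+1}$ distribution. The law of large numbers gives $\|\mathbf e\|^2/(Nm)\to q_l\mathbf w^\top\bar{\mathbf D}_l\mathbf w$. Thus $\|\boldsymbol\omega\|^2\to\tau$ in probability.

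Fix $\gamma'\in(0,\gamma)$. Give every selected population the coefficient vector $m^{\gamma'}(\log m)(\mathbf w,\boldsymbol\omega)$. Give every other population of type $k$ the vector $(\mathbf a_k,(\mathbf z^\top\mathbf a_k)\boldsymbol\omega)$. All these vectors lie in $\{(\mathbf a,(\mathbf z^\top\mathbf a)\boldsymbol\omega):\mathbf a\in\mathbb R^r\}$, so they form a matrix in $\mathcal C_r$.

In a selected population, consecutive linear predictors decrease by at least $h=m^{\gamma'-1}$. Since $\sum_{i\ge0}e^{-ih}\le1+1/h$, we obtain $\ell_{(j)}\ge-d_{(j)}\log(1+m^{1-\gamma'})$. By Lemma B.2(a),

$$\Delta_{(j)}\ge\gamma'd_{(j)}\log m-2m.$$

The penalty on this column is $o_p(m)$ by (A4). The selected populations therefore contribute at least $\gamma'q_l\kappa-o_p(1)$ to $\mathcal Q$.

The other populations are independent of $\boldsymbol\omega$, and their total penalty is $o_p(n)$. Conditionally on $\boldsymbol\omega$, Lemma B.4(b) and Markov's inequality bound their contribution below. By Lemma B.1, that bound is the sum in (R3), up to $o_p(1)$. Taking $\gamma'$ close to $\gamma$ completes the proof. ∎

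## B Auxiliary lemmas

We will use the following inequality. For any joint law of $y$ and $Z\ge0$, including an empirical law,

$$\mathrm E\{\mathrm E(Z'\mid y'\ge y)\}\le2(\mathrm EZ^2)^{1/2}.\tag{7}$$

To see this, let $S(t)=\Pr(y\ge t)$. The inner expectation is at most $\{\mathrm EZ^2/S(y)\}^{1/2}$, and $\Pr\{S(y)\le u\}\le u$.

**Lemma B.1.** *Fix a type, put $v=\|\mathbf v_l\|$, and rotate the first $r$ coordinates so that $\mathbf v_l=(v,0,\dots,0)^\top$. Let $\mathbf b_{-1}$ be $\mathbf b$ without its first coordinate. Then*

$$\Lambda_l(\mathbf b)=\phi_l(b_1)-q_l\|\mathbf b_{-1}\|^2/2,\qquad\mathbf D_l=\mathrm{diag}(\sigma_l^2,1,\dots,1),$$

*where $\phi_l$ is strictly concave, $\phi_l'(v)=0$ and $-\phi_l''(v)=q_l\sigma_l^2>0$. For $\beta<v$, we have $\phi_l''(\beta)\le-q_l\sigma_l^2$, strictly if $v>0$. The first coordinate of $\boldsymbol\eta_l$ is nonincreasing, its other coordinates vanish, and it vanishes entirely if $v=0$. Finally, $\bar{\mathbf D}_l$ is finite.*

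*Proof.* All predictors but the first are independent of the first predictor and the outcome. This gives the forms of $\Lambda_l$ and $\mathbf D_l$, and the vanishing coordinates of $\boldsymbol\eta_l$.

Let $P_{\beta,t}$ have density proportional to $e^{-W}$, where $W(\xi)=\xi^2/2-\beta\xi+H_l(t)e^{v\xi}$. This is the law of the first predictor among subjects at risk at time $t$, tilted by $e^{\beta\xi}$. Since $W''\ge1$, its variance is at most one (Brascamp and Lieb, 1976). Its mean is therefore 1-Lipschitz in $\beta$. With (7), this shows that $\bar{\mathbf D}_l$ is finite and justifies differentiating (3) twice:

$$\phi_l'(\beta)=\mathrm E[\delta\{\xi_1-\mathrm{mean}(P_{\beta,y})\}],\qquad-\phi_l''(\beta)=\mathrm E\{\delta\,\mathrm{Var}(P_{\beta,y})\}.$$

The law $P_{v,t}$ is that of $\xi_1$ given $y=t$ and $\delta=1$. This gives the claims at $\beta=v$. The derivative of its mean with respect to $H_l(t)$ is $-\mathrm{Cov}(\xi,e^{v\xi})\le0$, which proves monotonicity.

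It remains to show that the variance decreases in $\beta$. Its derivative is the third central moment $k_3$. We prove the needed sign rule directly; for related inequalities, see Ellis, Monroe and Newman (1976). Let $k_1$ and $k_2$ be the mean and variance, and set

$$A(\xi)=(\xi-k_1)^2-(k_3/k_2)(\xi-k_1)-k_2.$$

This quadratic has two real roots and is orthogonal to all affine functions. Subtract from the convex function $W'$ its affine interpolant at these roots. The difference has the sign of $A$, so $\mathrm E(W'A)\ge0$. Integration by parts gives $\mathrm E(W'A)=\mathrm E(A')=-k_3/k_2$. Hence $k_3\le0$, strictly when $vH_l(t)>0$. Finally, $H_l(y)>0$ almost surely on $\{\delta=1\}$. ∎

Let $\mathcal K_{(j)}$ be the closed convex cone of $\boldsymbol\theta\in\mathbb R^m$ such that $\theta_i\ge\theta_k$ whenever subjects $i$ and $k$ both have events and $y_{(j)i}<y_{(j)k}$. Write $\mathrm{dist}_1$ and $\mathrm{dist}_2$ for distances in the $\ell_1$ and Euclidean norms.

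**Lemma B.2.** *In a population with $d$ events, the following hold for all $\boldsymbol\theta$:*

*(a) $d\log m-m\le-\ell(0)\le d\log m$ and $\Delta(\boldsymbol\theta)\le d\log m$;*

*(b) $\mathrm{dist}_1(\boldsymbol\theta,\mathcal K)\le-\ell(\boldsymbol\theta)$;*

*(c) $\Delta(\boldsymbol\theta)\le d\log(1+\|\boldsymbol\theta\|/\sqrt m)+6m$.*

*Proof.* For (a), use $\ell\le0$ and $d\log m\ge-\ell(0)\ge\log d!\ge d\log m-m$.

For (b), replace $\theta_i$ by $\max_{k\in\mathcal R_i}\theta_k$ for each event $i$. The new vector lies in $\mathcal K$. Coordinate $i$ has changed by at most $\log\sum_{k\in\mathcal R_i}e^{\theta_k-\theta_i}$.

For (c), group the events by the value $a=\lfloor\theta_i\rfloor$, and let $d_a$ be the group sizes. The $k$th latest event in a group has at least $k$ members of that group in its risk set. Its factor in the partial likelihood is thus at most $e/k$. It follows that $\ell(\boldsymbol\theta)\le d-\sum_a\log d_a!$, and so

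$$\Delta(\boldsymbol\theta)\le2d+\sum_ad_a\log(m/d_a).$$

Let $h=1+\|\boldsymbol\theta\|/\sqrt m$. The inequality $\log x\le x$ gives

$$\log(m/d_a)\le\log h+|a|/h+me^{-|a|/h}/(hd_a).$$

Multiply by $d_a$ and sum, using $\sum_ad_a|a|\le mh$ and $\sum_{a\in\mathbb Z}e^{-|a|/h}\le3h$. ∎

Below, the $\mathbf g_j\sim\mathrm N_m(0,I_m)$ are independent of one another and of the data.

**Lemma B.3.** *For each $j$, let $f_j$ be the maximum of an $\mathcal F$-measurable compact family of affine functions on $\mathbb R^m$ with slopes of norm at most one. Let $\psi_j:\mathbb R^p\to\mathbb R$ be nonrandom and continuous. Suppose that, with high probability,*

$$f_j(\boldsymbol\Xi_{(j)}\mathbf b^\parallel+\|\mathbf b^\perp\|\mathbf g_j)\ge\psi_j(\mathbf b)\quad\text{for all }j\text{ and all }\|\mathbf b\|\le R.$$

*Fix $\epsilon>0$. Then, with high probability, for all $\mathcal J\subseteq[J]$ and all $\mathbf B=(\mathbf b_j)_{j\in\mathcal J}$ with $\|\mathbf b_j\|\le R$,*

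$$\sum_{j\in\mathcal J}f_j(\mathbf X_{(j)}\mathbf b_j)\ge\sum_{j\in\mathcal J}\psi_j(\mathbf b_j)-(1+\epsilon)\sqrt p\,\|\mathbf B^\perp\|_*.$$

*Proof.* We use the following result of Gordon (1985). Let $(Y_{ik})$ and $(Z_{ik})$ be finite centered Gaussian arrays. Suppose $\mathrm E(Y_{ik}Y_{i'k'})\ge\mathrm E(Z_{ik}Z_{i'k'})$, with equality when $i=i'$. Then, for any constants $t_{ik}$,

$$\Pr\{\min_i\max_k(Y_{ik}+t_{ik})\ge0\}\ge\Pr\{\min_i\max_k(Z_{ik}+t_{ik})\ge0\}.$$

Finite approximation extends this to continuous processes and shifts on compact index sets.

Condition on $\mathcal F$. The minimum will be over $(\mathcal J,\mathbf B)$, with $\mathbf b_j=0$ outside $\mathcal J$. The maximum will be over choices of one affine function $\mathbf u_j^\top\boldsymbol\theta+c_j$ from each family. With independent standard Gaussian $\zeta_j\in\mathbb R$ and $\mathbf h_j\in\mathbb R^{p-r}$, put

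$$Y=\sum_j\big(\mathbf u_j^\top\mathbf G_{(j)}\mathbf b_j^\perp+\zeta_j\|\mathbf u_j\|\|\mathbf b_j^\perp\|\big),\qquad Z=\sum_j\big(\|\mathbf b_j^\perp\|\mathbf u_j^\top\mathbf g_j+\|\mathbf u_j\|\mathbf h_j^\top\mathbf b_j^\perp\big).$$

The difference of their covariances at two indices is

$$\sum_j\big(\|\mathbf u_j\|\|\tilde{\mathbf u}_j\|-\langle\mathbf u_j,\tilde{\mathbf u}_j\rangle\big)\big(\|\mathbf b_j^\perp\|\|\tilde{\mathbf b}_j^\perp\|-\langle\mathbf b_j^\perp,\tilde{\mathbf b}_j^\perp\rangle\big).$$

This is nonnegative and vanishes when $\mathbf B=\tilde{\mathbf B}$. Use the shift

$$\sum_{j\in\mathcal J}\{\mathbf u_j^\top\boldsymbol\Xi_{(j)}\mathbf b_j^\parallel+c_j-\psi_j(\mathbf b_j)\}+(1+\epsilon/2)\sqrt p\,\|\mathbf B^\perp\|_*.$$

Since $J=o(p)$, with high probability $\|(\mathbf h_1,\dots,\mathbf h_J)\|\le(1+\epsilon/2)\sqrt p$ and $\|\boldsymbol\zeta\|\le\epsilon\sqrt p/2$. The terms involving $\mathbf h_j$ then sum to at most $(1+\epsilon/2)\sqrt p\|\mathbf B^\perp\|_*$ in absolute value. By the hypothesis, the event for $Z$ has probability tending to one. So does the event for $Y$. The terms involving $\zeta_j$ sum to at most $\|\boldsymbol\zeta\|\|\mathbf B^\perp\|_*$, which completes the proof. ∎

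**Lemma B.4.** *Fix $R,\epsilon>0$.*

*(a) There is a constant $C$ such that, with high probability, for all $\mathcal J\subseteq[J]$ and all $(\mathbf b_j)_{j\in\mathcal J}$ of rank at most $r$ with $\|\mathbf b_j\|\le R$,*

$$\sum_{j\in\mathcal J}\Delta_{(j)}(\mathbf X_{(j)}\mathbf b_j)\le m\sum_{j\in\mathcal J}\{\Lambda_{(j)}(\mathbf b_j)+\epsilon\}+C(mp|\mathcal J|)^{1/2}.$$

*(b) We have $\max_j\sup_{\|\mathbf b\|\le R}\mathrm E|m^{-1}\Delta_{(j)}(\mathbf X_{(j)}\mathbf b)-\Lambda_{(j)}(\mathbf b)|\to0$.*

*Proof.* For a law $P$ of $(\theta,y,\delta)$, let

$$\mathcal G_P(\theta)=\mathrm E_P[\delta\{\theta-\log\mathrm E_P(e^{\theta'}\mid y'\ge y)\}].$$

For $\theta=\mathbf x^\top\mathbf b$, this equals $\Lambda_{(j)}(\mathbf b)$ under the true law and $m^{-1}\Delta_{(j)}(\mathbf X_{(j)}\mathbf b)$ under the empirical law. Let $\theta^K$ be $\theta$ clipped to $[-K,K]$. Under any law,

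$$-e^{2K}\mathrm E|\theta-\theta^K|\le\log\frac{\mathrm Ee^\theta}{\mathrm Ee^{\theta^K}}\le e^K\mathrm E\{e^\theta\mathbf 1(\theta>K)\}.$$

The left inequality is Jensen's inequality under the law tilted by $e^{\theta^K}$. The right one uses $\log(1+x)\le x$. Applying these within risk sets and using (7), we get

$$|\mathcal G_P(\theta)-\mathcal G_P(\theta^K)|\le3e^{2K}\big[\mathrm E_P\{e^{2|\theta|}\mathbf 1(|\theta|>K)\}\big]^{1/2}.\tag{8}$$

Under the true law, $\theta$ is centered Gaussian with variance at most $R^2$. The right side of (8) is then bounded by some $\epsilon_K$ tending to zero as $K\to\infty$. Under the empirical law, its expectation is at most $\epsilon_K$.

For fixed $K$ and $\epsilon'>0$, the empirical and true values of $\mathcal G_P(\theta^K)$ differ by more than $\epsilon'$ with probability at most $Ce^{-cm}$. The constants depend only on $K$ and $\epsilon'$. Indeed, the bounded functions $\mathbf 1(y\ge t)$ and $e^{\theta^K}\mathbf 1(y\ge t)$ are monotone in $t$. Finite bracketing and Hoeffding's inequality thus control their empirical means uniformly in $t$. For any fixed $u>0$, we may then replace the empirical inner expectation by the true one for subjects with $S(y)\ge u$. The other subjects have probability at most $u$, and each term is bounded by $2K$. Hoeffding's inequality controls both their proportion and the resulting average of independent terms. Together with (8), this proves (b).

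For (a), let $F_j$ be the minimum of the tangent planes to $\Delta_{(j)}$ at points of $[-K,K]^m$. By concavity, $F_j\ge\Delta_{(j)}$, with equality on this cube. On the cube, each normalized risk set weight is at most $e^{2K}$ times the uniform weight. By (7), the slopes have norm at most $A=3e^{2K}\sqrt m$. Hence

$$F_j(\boldsymbol\theta)\le\Delta_{(j)}(\boldsymbol\theta^K)+A\|\boldsymbol\theta-\boldsymbol\theta^K\|.$$

Fix $\mathbf b$ with $\|\mathbf b\|\le R$, and take $\boldsymbol\theta=\boldsymbol\Xi_{(j)}\mathbf b^\parallel+\|\mathbf b^\perp\|\mathbf g_j$. Jointly with the outcomes, this vector has the law of $\mathbf X_{(j)}\mathbf b$. The last term above has mean at most $m\epsilon_K$ and is $AR$-Lipschitz in a standard Gaussian vector. Choose $K$ with $\epsilon_K\le\epsilon/8$. Gaussian concentration and the preceding paragraph give

$$F_j(\boldsymbol\theta)\le m\{\Lambda_{(j)}(\mathbf b)+\epsilon/2\}$$

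except with probability $Ce^{-cm}$.

Both sides depend on $\mathbf b$ only through $(\mathbf b^\parallel,\|\mathbf b^\perp\|)\in\mathbb R^{r+1}$. Also, $\|[\boldsymbol\Xi_{(j)},\mathbf g_j]\|\le2\sqrt m$ except with exponentially small probability. Since $\log J=O(\log m)$, a fixed finite net and a union bound make the inequality uniform in $j$ and $\|\mathbf b\|\le R$, with $\epsilon$ in place of $\epsilon/2$. Now apply Lemma B.3 with $f_j=-F_j/A$ and $\psi_j=-m(\Lambda_{(j)}+\epsilon)/A$, and use $\|\mathbf B^\perp\|_*\le R(r|\mathcal J|)^{1/2}$. ∎

**Lemma B.5.** *Fix $\epsilon>0$. With high probability, for every $r$-dimensional $\mathcal U$ and every $\mathbf B$ with columns in $\mathcal U$, the set*

$$\mathcal H=\{j:\|\mathbf b_{(j)}\|\ge\log^3m,\ \Delta_{(j)}(\mathbf X_{(j)}\mathbf b_{(j)})\ge0\}$$

*satisfies $m\sum_{j\in\mathcal H}q_{(j)}\le p\{\rho(\mathcal U)+\epsilon\}$.*

*Proof.* Fix a small $\epsilon'>0$. We first show that, with high probability, for all $j$ and all $(\mathbf a,s)\in\mathbb R^{r+1}$,

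$$\mathrm{dist}_2(\boldsymbol\Xi_{(j)}\mathbf a+s\mathbf g_j,\mathcal K_{(j)})\ge(1-\epsilon')\{mq_{(j)}(\mathbf a^\top\mathbf D_{(j)}\mathbf a+s^2)\}^{1/2}.\tag{9}$$

Fix a unit vector $(\mathbf a,s)$ and let $\boldsymbol\theta=\boldsymbol\Xi_{(j)}\mathbf a+s\mathbf g_j$. Clipping is a contraction that maps $\mathcal K_{(j)}$ into itself. The squared distance is therefore at least

$$\inf_\varphi\sum_i\delta_i\{\theta_i^K-\varphi(y_i)\}^2,$$

where $\varphi$ ranges over nonincreasing functions into $[-K,K]$. This class has finite $L^1$ bracketing numbers (van der Vaart and Wellner, 1996, Theorem 2.7.5). By Hoeffding's inequality, these sums divided by $m$ are uniformly within any fixed tolerance of their means, except with exponentially small probability.

Each mean is at least $\mathrm E\{\delta\,\mathrm{Var}(\theta^K\mid y,\delta)\}$. As $K\to\infty$, this tends to $q_{(j)}(\mathbf a^\top\mathbf D_{(j)}\mathbf a+s^2)$. A finite net of the sphere, the bound $\|[\boldsymbol\Xi_{(j)},\mathbf g_j]\|\le2\sqrt m$, a union bound over $j$ and homogeneity now give (9).

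Let $\mathcal K_{(j)}^\circ$ be the polar cone, and define

$$f_j(\boldsymbol\theta)=\max\{\mathbf u^\top\boldsymbol\theta:\mathbf u\in\mathcal K_{(j)}^\circ,\ \|\mathbf u\|\le1,\ \|\mathbf u\|_\infty\le m^{-1/2}\log m\}.$$

Hölder's inequality gives

$$f_j(\boldsymbol\theta)\le m^{-1/2}(\log m)\,\mathrm{dist}_1(\boldsymbol\theta,\mathcal K_{(j)}).\tag{10}$$

With high probability, $f_j$ equals the Euclidean distance at all the vectors in (9). To see this, take $(\mathbf a,s)$ of unit length. Since $\log n=O(\log m)$, we have $\|\boldsymbol\theta\|_\infty=O(\sqrt{\log m})$ uniformly. The projection $\bar{\boldsymbol\theta}$ onto $\mathcal K_{(j)}$ satisfies $\|\bar{\boldsymbol\theta}\|_\infty\le\|\boldsymbol\theta\|_\infty$, again by clipping. The unit vector along $\boldsymbol\theta-\bar{\boldsymbol\theta}$ lies in the polar cone, and by (9) its entries are $O(\sqrt{\log m/m})$. It is thus feasible in the definition of $f_j$, and it attains the distance.

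By (5) and (9), Lemma B.3 applies with $\psi_j(\mathbf b)=(1-\epsilon')(mq_{(j)}\mathbf b^\top\mathbf M\mathbf b)^{1/2}$ and $R=\|\mathbf M^{-1/2}\|$. For $j\in\mathcal H$, let $\tilde{\mathbf b}_j$ be the positive multiple of $\mathbf b_{(j)}$ with $\tilde{\mathbf b}_j^\top\mathbf M\tilde{\mathbf b}_j=q_{(j)}$. Then $\|\tilde{\mathbf b}_j\|\le R$. Lemma B.2(a,b) gives $\mathrm{dist}_1(\mathbf X_{(j)}\mathbf b_{(j)},\mathcal K_{(j)})\le m\log m$. By (10) and homogeneity,

$$f_j(\mathbf X_{(j)}\tilde{\mathbf b}_j)\le R\sqrt m/\log m.$$

Put $Q=\sum_{\mathcal H}q_{(j)}$. The rescaled matrix has the form $\tilde{\mathbf B}=\mathbf U\mathbf W$ with $\|\mathbf W\|_F^2=Q$. Hence $\|\tilde{\mathbf B}^\perp\|_*\le\|\mathbf U^\perp\|_F\|\mathbf W\|_F=\{\rho(\mathcal U)Q\}^{1/2}$. Since $|\mathcal H|\le Q/\min_lq_l$, Lemma B.3 yields

$$\{1-\epsilon'-o(1)\}\sqrt m\,Q\le(1+\epsilon')\{p\rho(\mathcal U)Q\}^{1/2}.$$

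As $\rho\le r$, taking $\epsilon'$ small proves the lemma. ∎
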